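# Which Weighted Loss Discrepancies Can Be Estimated?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum weighted loss discrepancy (MWLD) measures how far the loss of some group deviates from the loss of the population. Khani, Raghunathan and Liang estimated it for one family of weighting functions, and asked which other weighting functions and structures allow estimation. VC dimension does not answer this question, since the family of all groups is among the easiest to audit. We prove three results.

1. For every weighting function, if any estimator works, then the plug-in estimator works. For weights that are continuous in a natural sense, it loses only a logarithmic factor at fixed accuracy.
2. For an arbitrary family of groups weighted by a power of their size, MWLD can be estimated if and only if a new combinatorial parameter, the *transversal dimension*, is finite at every scale. This dimension determines the sample complexity up to a polynomial.
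3. The same dimension characterizes distribution-free sample-based property testing. In that model, every tester can be made tolerant at quadratic cost, which is optimal up to a logarithm.

## 1 Introduction

A predictor with small average loss can still perform badly on part of the population. To detect this, Khani, Raghunathan and Liang [1] proposed the quantity

$$\mathrm{MWLD}(w)=\sup_g\; w(g)\,\big|\mathbb E[\ell\mid g=1]-\mathbb E[\ell]\big|,$$

where $g$ ranges over groups and $w(g)$ is the importance of $g$. They showed that the plug-in estimator converges for $w(g)=\mathbb E[g]^k$, because the empirical maximizer is a threshold on the loss. They closed by asking which other weighting functions can be estimated, and whether other structures make this possible.

The usual sufficient condition is that the relevant groups have finite VC dimension [2]. The result of [1] shows that it is not necessary. Indeed, removing groups from a family can make estimation harder, so no complexity measure that grows with the family can give the answer.

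We first show that the choice of estimator hardly matters (Theorem 1). We then study the weights

$$w_{\mathcal F}^k(g)=\mathbb I[g\in\mathcal F]\;\mathbb E[g]^k,\qquad k\in(0,1],$$

for an arbitrary family $\mathcal F$. These include the weights $w^k$ and $w_A^{1/2}$ of [1] and the subgroup weights of [2]. Up to changes of scale and factors polynomial in the accuracy, their sample complexity $n$ satisfies

$$T/\log T\;\lesssim\;n\;\lesssim\;T^2,$$

where $T$ is the transversal dimension of $\mathcal F$ (Theorem 2).

The proof also addresses a basic question in property testing: which classes can be tested from random examples under an unknown distribution [8, 9]? We give a characterization for all classes, with polynomial bounds in both directions (Theorem 3).

**Setup.** Individuals $z$ lie in a countable set $\mathcal Z$ and are drawn from an unknown distribution $P$. A fixed predictor induces a loss $\ell:\mathcal Z\to[0,1]$. Groups and labelings are functions $\mathcal Z\to\{0,1\}$, and groups of probability zero contribute zero to MWLD. We write $\hat P_M$ for the empirical distribution of $M$ independent draws. The plug-in estimator of $V(P)$ is $V(\hat P_M)$.

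For a nonempty family $\mathcal F$ and a labeling $f$, let

$$\mathrm{dist}_P(f)=\inf_{g\in\mathcal F}P(f\ne g).$$

This is 1-Lipschitz in $P$ for total variation (TV). We identify a tuple of individuals, with repetitions allowed, with its empirical distribution. A tuple is *consistent* if $f$ agrees on it with some $g\in\mathcal F$. The letter $C$ denotes absolute constants, and $c_k,C_k>0$ depend only on $k$.

## 2 Transversal Dimension

A *block* is a finite nonempty tuple of individuals. A *transversal* of blocks $B_1,\dots,B_d$ is a $d$-tuple with one entry from each block.

**Definition 1 (Transversal dimension).** For $\gamma>0$, $T_\gamma(\mathcal F)$ is the supremum of all $d$ for which there are a labeling $f$ and blocks $B_1,\dots,B_d$ such that

$$\mathrm{dist}_{B_i}(f)\;\ge\;\mathrm{dist}_\tau(f)+\gamma\qquad\text{for every } i \text{ and every transversal }\tau. \tag{1}$$

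It is zero if there is no such $d$.

**Sampling interpretation.** View the blocks as strata of a population. Condition (1) says that every sample with one individual per stratum is fit better by $\mathcal F$ than any stratum is.

**Shattering interpretation.** Let $\mathcal F$ consist of the groups defined by a sensitive attribute with $N$ values, each held by at least two individuals. For each value, form a block of two such individuals, labeled 0 and 1. Each block has distance $1/2$ and each transversal is consistent, so $T_{1/2}\ge N$. For the larger family of all groups, every distance vanishes and $T_\gamma=0$.

## 3 Estimating MWLD for General Weighting Functions

Our first result holds for any functional of a distribution.

**Theorem 1.** *Let $0<\eta\le1$, and suppose $|V(P)-V(P')|\le\epsilon$ whenever $\mathrm{TV}(P,P')\le\eta$. Suppose some estimator using $n\ge1$ samples has error at most $\epsilon$ with probability at least $0.9$ for every $P$. Then for every $P$ and every*

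$$M\ge C\left(\frac{n\ln(2n)}{\eta}+\frac1{\eta^2}\right),$$

*we have $|V(\hat P_M)-V(P)|\le4\epsilon$ with probability at least $2/3$.*

*Proof sketch.* We add a small mass of random atoms to each of $P$ and $\hat P_M$. Moment matching makes the pattern of repetitions in a sample nearly the same under both. The estimator then gives nearly the same answer for both, so their values are close. See Appendix A.1.

Any weight $w(g)=c(g)\mathbb E[g]^k$ with $0\le c\le1$ meets the continuity hypothesis with $\eta=(\epsilon/4)^{1/k}$ (Lemma 1). More generally, every estimable functional meets it with $2\epsilon$ in place of $\epsilon$ and $\eta=1/(2n)$, because the laws of the two samples are then within TV distance $1/2$. Hence no weighting function can be estimated unless its plug-in estimator converges. The logarithm is needed in general, as the distance to uniformity shows [14].

We next determine when estimation is possible. Call $\mathcal F$ *normalized* if it contains both constant groups and, when $k=1$, is closed under complement. Adding these groups does not change $\mathrm{MWLD}(w^k_{\mathcal F})$, so this loses no generality. Let $n_k(\epsilon)$ be the least $n\ge1$ such that, for every loss, some $n$-sample estimator of $\mathrm{MWLD}(w^k_{\mathcal F})$ has error at most $\epsilon$ with probability at least $0.9$ for every $P$.

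**Theorem 2.** *Let $k\in(0,1]$ and let $\mathcal F$ be normalized.*

*(a) For $\epsilon,\delta\in(0,1)$, put $\gamma=(\epsilon/4)^{1/k}/28$ and $d=T_\gamma(\mathcal F)+1$. The plug-in estimator has error at most $\epsilon$ with probability at least $1-\delta$ whenever*

$$M\ge C\left(\frac{d\,(d+\ln(1/\gamma))}{\gamma^6}+\frac{\ln(1/\delta)}{\gamma^2}\right).$$

*(b) For $\gamma\in(0,1)$ and $n=n_k(c_k\gamma)$,*

$$T_\gamma(\mathcal F)\le C_k\,\gamma^{-5-4/k}\,n\ln(2n).$$

*In particular, $n_k(\epsilon)$ is finite for all $\epsilon$ if and only if $T_\gamma$ is finite for all $\gamma$. The requirement of [1], that $\mathrm{poly}(1/\epsilon,\log(1/\delta))$ samples suffice, holds if and only if $T_\gamma\le\mathrm{poly}(1/\gamma)$.*

*Proof sketch.* We prove a cycle of three implications.

- If the dimension is small, a labeling far from $\mathcal F$ is exponentially unlikely to be consistent on a sample (Lemma 3).
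- Any such test forces the empirical statistics of every group to be close to the population statistics of *some* group (Lemma 4). The two groups may be very different, which is how we avoid uniform convergence.
- This convergence bounds the dimension (Lemma 5).

The first two implications give (a). For (b), Theorem 1 turns an arbitrary estimator into a test, and we apply the last two.

**Remark 1 (Other weights and training).** Lemma 4 also gives convergence when $\mathbb E[g]^k$ is replaced by $\phi(\mathbb E[g])$, for any continuous $\phi$ with $\phi(0)=0$. By a union bound in (a), another $C\gamma^{-2}\ln|\mathcal H|$ samples make the estimate accurate over a finite class $\mathcal H$ of predictors. This justifies using it as a regularizer.

**Remark 2 (Computation).** A polynomial-time estimator exists exactly when $T_\gamma\le\mathrm{poly}(1/\gamma)$ and the empirical maximum has a randomized polynomial-time additive approximation. For necessity of the second condition, run the estimator on draws from the dataset.

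## 4 A Closer Look at the Dimension and Connection to Property Testing

### 4.1 Other structures

Sorting and finite VC dimension are instances of one sufficient condition.

**Proposition 1.** *Let $a\ge1$. Suppose that, under every labeling, every set of $N\ge2$ individuals has at most $N^a$ maximal consistent subsets. Then $T_\gamma\le Ca\gamma^{-3}\ln(2a/\gamma)$ for $\gamma\in(0,1)$.*

For the family of all groups there is one maximal subset. For VC classes, the Sauer–Shelah lemma applies.

For a third structure, put a similarity graph on $\mathcal Z$ and take the groups to be its cliques, normalized as above. If cliques are unbounded, the VC dimension is infinite. Thresholds on the loss need not be cliques either. Let $q$ be the supremum of the number of parts of an induced $K_{2,\dots,2}$. **This family can be audited if and only if $q$ is finite.**

If $q$ is finite, any $N$ vertices induce at most $N^{2q}+1$ maximal cliques [21], so Proposition 1 applies with $a=O(q+1)$. Conversely, form each block from two parts of the $K_{2,\dots,2}$, one labeled 1 and one labeled 0. Blocks have distance at least $1/4$ and transversals are consistent, so $T_{1/4}\ge\lfloor q/2\rfloor$.

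### 4.2 Testing and tolerant testing

A *tester* receives examples $(z,f(z))$ with $z\sim P$, where $P$ and $f$ are unknown. With probability at least $2/3$, it must accept if $f\in\mathcal F$ and reject if $\mathrm{dist}_P(f)>\epsilon$. Let $n_{\rm test}(\epsilon)$ be the sample complexity of this task. Let $n_{\rm dist}(\epsilon)\ge1$ be that of estimating $\mathrm{dist}_P(f)$ within $\epsilon$ with probability at least $0.9$. Distance estimation is equivalent to tolerant testing [11].

**Theorem 3.** *Let $\mathcal F$ be any nonempty family, $0<\epsilon\le1/2$, and $d=T_{\epsilon/4}(\mathcal F)+1$.*

*(a) Tolerance has quadratic cost:*
$$n_{\rm dist}(22\epsilon)\le C\epsilon^{-2}\big(n_{\rm test}(\epsilon)^2+\epsilon^{-4}\big).$$

*(b) The dimension bounds both complexities:*
$$n_{\rm test}(\epsilon)\le C\epsilon^{-2}d\big(d+\ln\tfrac1\epsilon\big),\qquad n_{\rm dist}(22\epsilon)\le C\epsilon^{-6}d\big(d+\ln\tfrac1\epsilon\big).$$

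*(c) Both complexities bound the dimension:*
$$T_{88\epsilon}\le C\epsilon^{-3}\big(n_{\rm test}(\epsilon)^2+\epsilon^{-4}\big),\qquad T_{16\epsilon}\le C\epsilon^{-2}\big(n_{\rm dist}(\epsilon)\ln(2n_{\rm dist}(\epsilon))+\epsilon^{-1}\big).$$

To examine tightness, divide $2N$ individuals into $N$ pairs. Let $\mathcal P_{N,r}$ consist of the groups that contain at most $r$ whole pairs.

**Proposition 2.** *Fix $0<\epsilon\le1/32$.*

*(a) For $\mathcal P_{N,0}$, we have $T_{1/2}\ge N$ and $n_{\rm test}(\epsilon)=O(\sqrt N)$, while $n_{\rm dist}(\epsilon)$ is both $\Omega(N/\log N)$ and $O(N)$.*

*(b) For $\mathcal P_{r^2,r}$, we have $T_\gamma\le3r/\gamma^2$ for all $\gamma\le1/4$, while $n_{\rm dist}(\epsilon)=\Omega(r^2/\log r)$.*

Thus, at fixed accuracy and up to logarithms, the square in Theorem 3(a) is necessary. Both bounds on $n_{\rm dist}$ in terms of $T$ are also attained.

## 5 Related work

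**Auditing.** Kearns et al. [2] and Hébert-Johnson et al. [3] relate finding a badly treated group to agnostic learning. Later work gives simultaneous inference over groups [4], tests over many disjoint groups [5], and discrepancy measures for intersectional groups [6]. Optimal bounds for multi-group learning are stated in terms of VC dimension [7]. To our knowledge, no earlier result gives a necessary and sufficient condition for estimating the largest discrepancy over an arbitrary family.

**Property testing.** Goldreich, Goldwasser and Ron [8] introduced the testing model. The closest work is by Blais, Ferreira Pinto and Harms [9], who prove lower bounds from a variant of VC dimension, and by Blais and Yoshida [10], who characterize constant-sample testability under the uniform distribution. Theorem 3 gives both directions for unknown distributions. A quadratic relation between testing and tolerant testing is known for label-invariant properties of distributions [13]. For testers that make queries, no general relation holds [12].

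**Techniques.** Theorem 1 uses moment matching as developed for symmetric functionals [14, 15]. The conditioning step in Lemma 4 is the pinning, or correlation rounding, argument [16, 17]. Our use of it follows Blanc and Valiant [18], who simulate adaptive corruptions by oblivious ones with polynomial overhead. Lemma 3 is analogous to Holmsen's derivation of fractional Helly theorems from colorful ones [19]. Lemma 2 is a known generalization of the Sauer–Shelah lemma [20], which we prove for completeness.

## 6 Conclusion

The plug-in estimator succeeds whenever MWLD can be estimated at all. For a size-weighted family of groups, this happens exactly when the transversal dimension is finite at every scale, and exactly when the family is testable.

Our characterization is tight only up to a polynomial, and we have not optimized the powers of $\epsilon$. It remains open whether another combinatorial parameter determines the sample complexity up to logarithms. For graded weights $c(g)\mathbb E[g]^k$, Theorem 1 applies, but we do not give a combinatorial characterization.

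## References

[1] F. Khani, A. Raghunathan, P. Liang. Maximum weighted loss discrepancy. arXiv:1906.03518, 2019.

[2] M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering. ICML, 2018.

[3] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML, 2018.

[4] J. Cherian, E. Candès. Statistical inference for fairness auditing. arXiv:2305.03712, 2023.

[5] L. Monteiro Paes et al. Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867, 2023.

[6] J. Němeček et al. Bias detection via maximum subgroup discrepancy. arXiv:2502.02221, 2025.

[7] P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

[8] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. JACM, 1998.

[9] E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. STOC, 2021.

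[10] E. Blais, Y. Yoshida. A characterization of constant-sample testable properties. Random Structures & Algorithms, 2019.

[11] M. Parnas, D. Ron, R. Rubinfeld. Tolerant property testing and distance approximation. JCSS, 2006.

[12] E. Fischer, L. Fortnow. Tolerant versus intolerant testing for Boolean properties. Theory of Computing, 2006.

[13] S. Chakraborty et al. Exploring the gap between tolerant and non-tolerant distribution testing. RANDOM, 2022.

[14] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[15] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

[16] A. Montanari. Estimating random variables from random sparse observations. European Trans. Telecommunications, 2008.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

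[18] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. STOC, 2025.

[19] A. Holmsen. Large cliques in hypergraphs with forbidden substructures. Combinatorica, 2020.

[20] A. Daniely, M. Schapira, G. Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. STOC, 2015.

[21] E. Balas, C. S. Yu. On graphs with polynomially solvable maximum-weight clique problem. Networks, 1989.

## A Missing Proofs

### A.1 Proof of Theorem 1

Set $s=400n$, $J=\lceil\log_2(300s)\rceil$, $L=J/12$ and $\lambda=s/M$. Choose $C$ so that $24\lambda J\le\eta/400$ and $M\ge1600/\eta^2$.

**Matching moments.** By Markov's polynomial inequality, every polynomial $p$ of degree at most $J$ satisfies

$$|p(\lambda)-p(0)|\le\frac{2\lambda J^2}{L}\sup_{[0,L]}|p|\le\frac{\eta}{400}\sup_{[0,L]}|p|.$$

The Hahn–Banach and Carathéodory theorems therefore give finitely supported nonnegative measures $\zeta_+,\zeta_-$ on $[0,L]$, of combined mass at most $\eta/400$, with $\int p\,d(\zeta_+-\zeta_-)=p(\lambda)-p(0)$ for all such $p$. So

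$$\xi_A=\delta_0+\zeta_+\qquad\text{and}\qquad \xi_B=\delta_\lambda+\zeta_-$$

have equal moments of orders $0,\dots,J$.

**Two random populations.** From $\xi\in\{\xi_A,\xi_B\}$, build a random measure $\Gamma$ on $\mathcal Z$. Start with $s\,\xi(\{0\})P$. For each $x>0$, add a $\mathrm{Poisson}(s\,\xi(\{x\})/x)$ number of atoms of mass $x$, at independent locations drawn from $P$. Then

$$\Gamma_A=sP+\text{remainder},\qquad \Gamma_B=\lambda\sum_{i\le M'}\delta_{z_i}+\text{remainder},$$

where $M'\sim\mathrm{Poisson}(M)$ and $z_1,z_2,\dots$ are i.i.d. from $P$. Define $\hat P_M$ from $z_1,\dots,z_M$.

Each remainder has mass at most $\eta s/4$ with probability at least $0.99$, by Markov's inequality. Also $|M'-M|\le\eta M/4$ with probability at least $0.99$, by Chebyshev's inequality. On these events both measures have mass at least $s/2$. Their normalizations are then within TV distance $\eta$ of $P$ and $\hat P_M$, respectively.

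Draw a Poisson sample with intensity $\Gamma$. Run the estimator on $n$ of its points, chosen in random order, and output zero if there are too few. When $\Gamma$ has mass at least $s/2$, there are enough points with probability at least $0.99$, and the chosen points are i.i.d. from the normalized $\Gamma$. So the output is within $2\epsilon$ of $V(P)$ with probability at least $0.88$ in experiment $A$. It is within $2\epsilon$ of $V(\hat P_M)$ with probability at least $0.87$ in experiment $B$.

**Comparing the experiments.** Cluster the sample by the atom that produced each point, treating points from $s\,\xi(\{0\})P$ as singletons. Cluster locations are i.i.d. from $P$. The numbers of clusters of sizes $j\ge1$ are independent Poisson variables with means

$$u_j=s\int e^{-x}\frac{x^{j-1}}{j!}\,d\xi(x).$$

Expand $e^{-x}$ and cancel the matched moments. The TV distance between the two sample laws is at most

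$$\sum_j|u_j^A-u_j^B|\le3s\sum_{i>J}\frac{(2L)^i}{i!}\le3s\,2^{-J}\le0.01.$$

Hence in experiment $B$ the output is also within $2\epsilon$ of $V(P)$ with probability at least $0.87$. Both approximations hold with probability at least $0.74$. ∎

### A.2 Continuity

For $0\le\beta\le\alpha\le1$ and $\mu\in[0,1]$, let $S(\alpha,\beta,\mu)=\alpha^k|\beta/\alpha-\mu|$, with $S=0$ when $\alpha=0$. The weighted discrepancy of $g\in\mathcal F$ is $S(\mathbb E g,\mathbb E[g\ell],\mathbb E\ell)$.

**Lemma 1.** *If two triples differ by at most $\eta\le1$ in each coordinate, their values of $S$ differ by at most $4\eta^k$.*

*Proof.* Let $\alpha\ge\alpha'$. If $\alpha\le\eta$, both values lie in $[0,\eta^k]$. Otherwise $\alpha'>0$ and $|\beta/\alpha-\beta'/\alpha'|\le2\eta/\alpha$. The difference is then at most $\alpha^k(2\eta/\alpha+\eta)+\alpha^k-\alpha'^k\le4\eta^k$. ∎

### A.3 From the dimension to a test

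**Lemma 2.** *Let $A\subseteq[d]^t$ and $1\le s\le d$. Suppose no projection of $A$ onto $D$ coordinates contains a product of $s$-element sets. Then*

$$|A|\le\sum_{i<D}\binom ti\binom ds^i(s-1)^{t-i}.$$

*Proof.* For $D=0$ the hypothesis says that $A$ is empty, and the case $t=0$ is immediate. Otherwise, let $A'$ be the projection onto the first $t-1$ coordinates. For each $s$-set $X$, let $A_X=\{a:\{a\}\times X\subseteq A\}$. A fiber of size $j$ satisfies $j\le s-1+\binom js$, so

$$|A|\le(s-1)|A'|+\sum_X|A_X|.$$

The set $A'$ satisfies the hypothesis with $D$, and each $A_X$ satisfies it with $D-1$. Induction and Pascal's rule finish the proof. ∎

**Lemma 3.** *Let $0<\gamma\le1/8$, $d=T_\gamma+1<\infty$, and $m\ge160\,d(d+\ln(4/\gamma))/\gamma^2$. If $\mathrm{dist}_Q(f)>4\gamma$, then $m$ draws from $Q$ are consistent with probability at most $e^{-\gamma^2m/8}$.*

*Proof.* Call a $d$-tuple *bad* if its distance exceeds $2\gamma$. Enumerate the bad tuples. Starting from $Q$, subtract in turn the largest multiple of each tuple's empirical distribution that leaves a nonnegative measure. This gives $Q=Q_0+Q_1$, where $Q_1$ is a nonnegative combination of bad tuples and no bad tuple lies within the support of $Q_0$.

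**The bad tuples have mass greater than $\gamma$.** Otherwise the normalized $Q_0$ has distance greater than $3\gamma$. Approximating it in TV gives a block $B$ inside its support with $\mathrm{dist}_B(f)\ge3\gamma$. Every transversal of $d$ copies of $B$ has distance at most $2\gamma$. This satisfies (1), contradicting $d>T_\gamma$.

We can therefore write $Q=\gamma Q'+(1-\gamma)Q''$, where $Q'$ is a mixture of bad tuples. Except with probability $e^{-\gamma m/8}$, at least $t=\lceil\gamma m/2\rceil$ draws come from $Q'$. Such $t$ draws form a uniformly random transversal of $t$ independent bad tuples.

**Few of these transversals are consistent.** Fix the $t$ tuples, and let $A\subseteq[d]^t$ index their consistent transversals. Put $s=\lfloor(1-\gamma)d\rfloor+1$. Any $s$ entries of a bad tuple form a block with distance greater than $\gamma$. If a projection of $A$ onto $d$ coordinates contained a product of $s$-sets, we would have $d$ such blocks with every transversal consistent. This again contradicts $d>T_\gamma$. Lemma 2 gives

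$$\frac{|A|}{d^t}\le(1-\gamma)^t\Big(\frac{et}d\Big)^d2^{d^2}\le e^{-\gamma t/2}.$$

The last step uses $d\ln(et/d)\le\gamma t/4+d\ln(4/\gamma)$ and $d(d+\ln(4/\gamma))\le\gamma t/4$.

Every subsample of a consistent sample is consistent. So the probability in question is at most $e^{-\gamma m/8}+e^{-\gamma^2m/4}\le e^{-\gamma^2m/8}$. ∎

### A.4 From a test to convergence

Write $\sigma_P(g)=(\mathbb E_Pg,\mathbb E_P[g\ell])$ and $\mathcal R(P)=\{\sigma_P(g):g\in\mathcal F\}$. Distances in $\mathbb R^2$ use the maximum norm.

**Lemma 4.** *Let $0<\eta\le1/2$, $20\le\Lambda\le\eta^2m$, and $M\ge150m^2/(\Lambda\eta^2)$. Suppose a randomized test on $m$ labeled individuals has two properties.*

*(i) For every list of at least $M/2$ individuals labeled by one $g\in\mathcal F$, it accepts $m$ entries drawn without replacement with probability at least $3/5$.*

*(ii) Whenever $\mathrm{dist}_Q(f)>\eta$, it accepts $m$ draws from $Q$ labeled by $f$ with probability at most $e^{-\Lambda}$.*

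*Then for every $P$ and $\ell$, with probability at least $1-e^{-\eta^2M/12}$, the sets $\mathcal R(\hat P_M)$ and $\mathcal R(P)$ are within Hausdorff distance $7\eta$, and the empirical mean loss is within $\eta$ of $\mathbb E_P\ell$. For every $f$, with the same probability, $|\mathrm{dist}_{\hat P_M}(f)-\mathrm{dist}_P(f)|\le22\eta$.*

*Proof.* Fix $v\in\mathbb R^2$. Let $E$ be the event that some point of $\mathcal R(\hat P_M)$ is within $\eta$ of $v$, and let $p=\Pr(E)$. The main claim is:

$$\text{if } p\ge e^{-\eta^2M/6},\text{ then } v \text{ has distance at most } 6\eta \text{ from }\mathcal R(P). \tag{2}$$

**Step 1: make the labels nearly independent.** Condition on $E$. Choose a witnessing group $g$ as a function of the sample multiset, and put $Y_i=(z_i,g(z_i))$. This sequence is exchangeable. Let $\rho$ be the product of $P$ and a uniform bit, and define

$$D_j=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_{j+1}\mid Y_{\le j})\,\|\,\rho\big).$$

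By convexity and exchangeability, $D_j$ is nondecreasing. The law of $Y_{\le M}$ has density at most $2^M/p$ relative to $\rho^M$, so the chain rule gives $\sum_{j<M}D_j\le M$. Hence $D_j\le2$ for $j\le M/2$.

Let $R=\lceil24m/\Lambda\rceil$, so that $Rm\le25m^2/\Lambda\le\eta^2M/6$. Some $j\in\{0,m,\dots,(R-1)m\}$ satisfies $D_{j+m}-D_j\le2/R$. Given $Y_{\le j}$, let $\pi$ be the law of the next $m$ labeled points, $\nu$ their common marginal, and $Q$ the $z$-marginal of $\nu$. Then

$$\mathbb E\,\mathrm{KL}(\pi\|\nu^m)=\sum_{i=0}^{m-1}(D_{j+i}-D_j)\le\frac{2m}R\le\frac\Lambda{12}.$$

The law of $(Y_{\le j},z_{>j})$ has density at most $2^j/p$ relative to $\rho^j\otimes P^{M-j}$. The chain rule and superadditivity of divergence from a product measure give

$$(M-j)\,\mathbb E\,\mathrm{KL}(Q\|P)\le j+\ln(1/p)\le\eta^2M/3.$$

By Markov's and Pinsker's inequalities, we can fix a value of $Y_{\le j}$ for which

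$$\mathrm{KL}(\pi\|\nu^m)\le\Lambda/4,\qquad\mathrm{TV}(Q,P)\le\eta. \tag{3}$$

**Step 2: apply the test.** Say that $m$ labeled points $(z,b)$ *pass* if the test accepts, no individual has two different labels, and the average of $(b,b\ell(z))$ is within $3\eta$ of $v$.

Given the multiset of $Y_{>j}$, the next $m$ points are drawn from it without replacement. That multiset is labeled by one group, and its average of $(b,b\ell(z))$ is within $\eta+j/M\le2\eta$ of $v$. Property (i) and Hoeffding's inequality for sampling without replacement give

$$\pi(\text{pass})\ge3/5-4e^{-2\eta^2m}\ge1/2.$$

By data processing, $\mathrm{KL}(\pi\|\nu^m)\ge\frac12\ln(1/\nu^m(\text{pass}))-\ln2$. With (3), this gives

$$\nu^m(\text{pass})\ge\tfrac14e^{-\Lambda/2}>e^{-\Lambda}.$$

**Step 3: round to a labeling.** Draw the values $f(z)$ independently according to $\nu(\cdot\mid z)$. For any labeled tuple without conflicting labels,

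$$\prod_i\nu(b_i\mid z_i)\le\Pr_f\big[f(z_i)=b_i\text{ for all }i\big],$$

because the right side counts each distinct individual only once. So there is a fixed $f$ for which $m$ draws from $Q$, labeled by $f$, pass with probability greater than $e^{-\Lambda}$.

By (ii), $\mathrm{dist}_Q(f)\le\eta$. Also $\sigma_Q(f)$ is within $4\eta$ of $v$, since otherwise passing would have probability at most $e^{-2\eta^2m}\le e^{-\Lambda}$. Thus $v$ has distance at most $5\eta$ from $\mathcal R(Q)$, and (3) gives (2).

**Step 4: take a union bound.** Choose at most $\eta^{-2}$ grid points such that every point of $[0,1]^2$ is within $\eta$ of one of them. By (2), except with probability $\eta^{-2}e^{-\eta^2M/6}$, every point of $\mathcal R(\hat P_M)$ has distance at most $7\eta$ from $\mathcal R(P)$.

For the other direction, fix for each grid point a group whose population statistics are within $\eta$ of it, if one exists. Except with probability $(4\eta^{-2}+2)e^{-2\eta^2M}$, these statistics and the mean loss are all estimated within $\eta$. Then every point of $\mathcal R(P)$ is within $3\eta$ of $\mathcal R(\hat P_M)$. The total failure probability is at most $6\eta^{-2}e^{-\eta^2M/6}\le e^{-\eta^2M/12}$, since $M\ge3000\eta^{-6}$.

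Finally, with $\ell=f$ we have $\mathrm{dist}_P(f)=\inf\{\mathbb E_Pf+\alpha-2\beta:(\alpha,\beta)\in\mathcal R(P)\}$. Its plug-in error is at most $\eta+7\eta+14\eta$. ∎

### A.5 From convergence to the dimension

**Lemma 5.** *If $\mathbb E\,\mathrm{dist}_{\hat P_M}(f)\ge\mathrm{dist}_P(f)-\gamma/2$ for all $P$ and $f$, then $T_\gamma\le M/\gamma$. The hypothesis holds if $M\ge16/\gamma^2$ and the plug-in distance always has error at most $\gamma/4$ with probability at least $2/3$.*

*Proof.* Take $d$ blocks satisfying (1), and let $r$ be the largest distance of a transversal. Let $P$ be the uniform mixture of the blocks, so $\mathrm{dist}_P(f)\ge r+\gamma$.

To sample from $P$, draw a random transversal $\tau$ and, independently, $M$ uniform block indices. Use the entry of $\tau$ at the first occurrence of an index, and a fresh draw from that block at later occurrences. The expected fraction of later occurrences is at most $M/(2d)$. The best group for $\tau$ therefore has expected sample error at most $r+M/(2d)$. Hence $M/(2d)\ge\gamma/2$.

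For the second statement, McDiarmid's inequality shows that the plug-in distance exceeds its mean by $\gamma/4$ or more with probability at most $e^{-2}$. ∎

### A.6 Proofs of Theorems 2 and 3

The *consistency test* accepts exactly the consistent samples. It always has property (i) of Lemma 4.

*Proof of Theorem 2(a).* Take the least $m$ allowed by Lemma 3. Apply Lemma 4 to the consistency test with $\eta=4\gamma$ and $\Lambda=\gamma^2m/8$. This requires $M\ge75m/\gamma^4$, and the failure probability is at most $e^{-4\gamma^2M/3}$. By Lemma 1, the error is at most $4(28\gamma)^k=\epsilon$. ∎

*Proof of Theorem 2(b).* Let $U=\frac344^{-k}$. Let $\kappa=\min\{k,1-3^{k-1}\}$ if $k<1$, and $\kappa=1$ if $k=1$. Put

$$\eta=\gamma/88,\qquad\epsilon=U\kappa\eta/8=:c_k\gamma,\qquad u=(\epsilon/4)^{1/k}.$$

Assume $n=n_k(\epsilon)$ is finite. By Lemma 1 and Theorem 1, there is an $M$ with $1600/u^2\le M\le Cn\ln(2n)/u^2$ at which the plug-in MWLD has error at most $4\epsilon$ with probability at least $2/3$, for every loss and distribution.

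Suppose $\mathrm{dist}_Q(f)>\eta$. Since $\mathcal F$ contains the constants, both labels have probability greater than $\eta$. Thus $Q\ge\eta Q'$, where

$$Q'=\tfrac14Q(\cdot\mid f=1)+\tfrac34Q(\cdot\mid f=0).$$

Take the loss $\ell=f$. For $g\in\mathcal F$, let $x=Q(g=1\mid f=1)$ and $y=Q(g=1\mid f=0)$. The distance assumption gives $x-y<1-\eta$. The weighted discrepancy of a non-null $g$ under $Q'$ equals

$$U\,|x-y|\,(x+3y)^{k-1}.$$

If $x\ge y$, this is at most $U(x-y)^k\le U(1-k\eta)$. If $x<y$ and $k<1$, it is at most $U3^{k-1}$. If $x<y$ and $k=1$, closure under complement bounds it by $U(1-\eta)$. So the MWLD under $Q'$ is at most $U-8\epsilon$, and its plug-in estimate is at most $U-4\epsilon$ with probability at least $2/3$.

For $M$ draws from $Q'$, let $\hat\Delta$ be the empirical distance and $\hat\mu$ the fraction labeled 1. If $\hat\Delta+|\hat\mu-1/4|\le u$, the best-fitting group has its triple within $u$ of $(\frac14,\frac14,\frac14)$. Lemma 1 then makes the plug-in estimate at least $U-\epsilon$. Therefore

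$$\mathbb E\hat\Delta\ge\tfrac23u-\mathbb E|\hat\mu-\tfrac14|\ge u/2.$$

By McDiarmid's inequality, the sample is consistent with probability at most $e^{-u^2M/2}$.

Among $m=\lceil2M/\eta\rceil$ draws from $Q$, at least $M$ come from the component $Q'$, except with probability $e^{-M/4}$. So the consistency test satisfies Lemma 4 with $\Lambda=u^2M/4$. That lemma gives plug-in distance error $22\eta=\gamma/4$ from $M'\le CM/(u^2\eta^4)$ samples. By Lemma 5,

$$T_\gamma\le M'/\gamma\le\frac{Cn\ln(2n)}{u^4\eta^5}.\qquad∎$$

*Proof of Theorem 3.* Repeat an optimal tester a constant number of times and pad it with unused samples. This gives error probability at most $e^{-20}$ with $20/\epsilon^2\le m\le C(n_{\rm test}(\epsilon)+\epsilon^{-2})$.

Apply Lemma 4 with $\eta=\epsilon$ and $\Lambda=20$. The lists in property (i) have at least $15m^2$ entries, so sampling with and without replacement differ by at most $1/30$ in TV. Thus (i) holds. This proves (a), and Lemma 5 gives the first bound in (c).

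Part (b) follows from Lemmas 3 and 4, as in Theorem 2(a). For the second bound in (c), apply Theorem 1 to $V(P)=\mathrm{dist}_P(f)$ with $\eta=\epsilon$, and then Lemma 5 with $\gamma=16\epsilon$. ∎

### A.7 Proofs of the propositions

*Proof of Proposition 1.* Condition on $2M$ draws and choose a random half. The best fit on that half is attained by one of at most $(2M)^a$ maximal consistent subsets. Hoeffding's maximal inequality for sampling without replacement gives

$$\mathbb E\,\mathrm{dist}_{\hat P_M}(f)\ge\mathbb E\,\mathrm{dist}_{\hat P_{2M}}(f)-\sqrt{a\ln(2M)/(2M)}.$$

Since $\mathcal Z$ is countable, $\hat P_M\to P$ in TV. Summing over doublings bounds the bias by $C\sqrt{a\ln(2M)/M}$. Now apply Lemma 5. ∎

*Proof of Proposition 2.* Call a pair *active* if both members are labeled 1, and give it the smaller of their two masses. The distance to $\mathcal P_{N,r}$ is the sum of these masses with the $r$ largest omitted.

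(a) With $f\equiv1$, the pairs themselves show that $T_{1/2}\ge N$. Theorem 3(c) gives the lower bound on $n_{\rm dist}$. Learning the labeled distribution in TV gives the upper bound.

For testing, suppose the active masses $a_i$ sum to more than $\epsilon$. In a Poisson sample of mean size $n$, active pairs appear whole independently, with probabilities at least $\min(1,na_i)^2/4$. By Cauchy–Schwarz, these sum to at least $\min(1,n^2\epsilon^2/N)/4$. So $O(\sqrt N/\epsilon)$ samples reveal an inconsistency with probability at least $2/3$.

(b) Let $N=r^2$, and suppose $d\ge3r/\gamma^2$ blocks satisfy (1) with smallest block distance $\Delta$. A block containing $K'>r$ whole active pairs has distance at most $(1-r/K')/2$. So each block contains at least $K=r/(1-2\Delta)$ of them.

Put $h=\lceil d/(2(1-\gamma)K)\rceil$. While two unassigned blocks share a whole active pair used fewer than $h$ times, assign one member of that pair to each. At most $d/(2h)\le(1-\gamma)K$ pairs are used $h$ times. When the process stops, the unassigned blocks have disjoint sets of at least $\gamma r$ available pairs, so there are at most $r/\gamma$ such blocks. Complete the transversal arbitrarily. Its distance is at least

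$$\frac{(d-r/\gamma)/2-rh}{d}\ge\Delta-\frac{2\gamma}3-\frac{3r}{4\gamma d}>\Delta-\gamma,$$

which contradicts (1).

For the lower bound, take $P$ uniform and $f\equiv1$. The distance is at least $1/4$ when $r\ge2$. A sampled individual has its partner in the sample with probability at most $M/(2N)$, so the expected empirical distance is at most $M/(2N)$. For $M\le N/100$, the plug-in error therefore exceeds $1/8\ge4\epsilon$ with probability above $0.9$. Theorem 1 gives $n_{\rm dist}(\epsilon)=\Omega(N/\log N)$. ∎
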